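# Universal Transductive Online Learning with Uncountably Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether universal transductive online learning survives label noise when the label space is uncountable. For countable label spaces, Hanneke and Wang showed that realizable and agnostic learnability coincide, and that both amount to the absence of an infinite indifferent LCLL tree. We prove that this equivalence fails for every uncountable label space. We then determine what replaces it. For arbitrary labels, the absence of an infinite indifferent LCLL tree characterizes learnability under $o(T)$ corrupted labels. This is sharp: for one such class with real labels, any positive fraction of corruptions can force an error rate arbitrarily close to one. Finally, under a standard measurability condition on the class, a new property of LCLL trees, *extendability*, characterizes agnostic learnability.

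## 1 Introduction

In online learning (Littlestone, 1988), a learner predicts the labels of a stream of instances and sees each label after predicting it. In the realizable setting, the labels are consistent with a known concept class $\mathcal H$. In the agnostic setting they are arbitrary, and the learner competes with the class. For classification with full feedback, the two settings usually have the same learnable classes. We exhibit a model in which this holds exactly when the label space is countable.

**Transductive Online Learning.** Ben-David, Kushilevitz and Mansour (1997) considered learners that receive the instance sequence in advance. Hanneke, Moran and Shafer (2023) proved that the worst-case number of mistakes is then bounded, logarithmic or linear. Hanneke, Raman, Shaeiri and Subedi (2024) extended this to arbitrary label spaces using level-constrained Littlestone (LCL) trees.

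**Universal Learning.** Universal guarantees (Bousquet et al., 2021) may depend on the data sequence. Hanneke and Wang (2026) studied such guarantees for a learner that knows an infinite instance sequence. They introduced LCL-Littlestone (LCLL) trees and combined them with the indifference property of Bousquet et al. (2023). For countable label spaces, they proved that a class with no infinite indifferent LCLL tree admits $O(\log T)$ mistakes and $O(\sqrt T\log T)$ regret, and that no other class is learnable. Their first footnote observes that the realizable results extend to uncountable label spaces, whereas the agnostic argument needs countably many experts. It gives no counterexample or alternative characterization.

**Multiclass Learning.** In neighboring models, the number of labels does not affect the equivalence. With worst-case guarantees, realizable and agnostic learnability agree for arbitrary label spaces, both in online learning (Hanneke, Moran, Raman, Subedi and Tewari, 2023; Ashkezari and Ben-David, 2026) and in transductive online learning (Hanneke et al., 2024). Separations are known when feedback is restricted (Pour, Mansouri and Ben-David, 2026) or learners must be computable (Kalociński and Steifer, 2025).

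It is therefore natural to expect that countability is an artifact of the proof. We show that it is necessary, and ask how much noise a learnable class tolerates without it. Informally, our results are as follows.

- Over every uncountable label space, some class is learnable with $O(\log T)$ mistakes but forces regret $(1-o(1))T$ infinitely often.
- Every learnable class tolerates $o(T)$ corruptions. For some learnable class, an $\varepsilon$ fraction of corruptions forces error rate $1-\varepsilon$ infinitely often, for every $\varepsilon>0$.
- A suitably measurable class is agnostically learnable if and only if it has no infinite extendable LCLL tree.

The separation comes from labels that reveal the target concept. If there are countably many such labels, the learner can keep an expert for each one, so corrupting them achieves little. If there are uncountably many, corrupting them destroys information that cannot be guessed. Our upper bounds therefore use games whose positions contain only uncorrupted labels and finitely many integers. An expert guesses the integers and the uncorrupted rounds, and reads the labels from the data.

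**Organization of the paper.** Section 2 states the results and Section 3 constructs the separations. Section 4 treats sublinear corruption and Section 5 treats the agnostic setting. The appendices prove two auxiliary lemmas.

## 2 Preliminaries and Main Results

**Model Setting.** Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. A sequence $(\mathbb X,\mathbb Y^*)=(X_t,Y_t^*)_{t\ge1}$ is *realizable* if each finite prefix is consistent with a concept in $\mathcal H$. A *triple* $(\mathbb X,\mathbb Y,\mathbb Y^*)$ consists of a realizable $(\mathbb X,\mathbb Y^*)$ and an arbitrary observed label sequence $\mathbb Y$.

A learner maps $(\mathbb X,Y_{<t})$ to a distribution $p_t$ on $\mathcal Y$, in which singletons are measurable. Put
$$M(T)=\sum_{t\le T}\bigl(1-p_t(Y_t)\bigr),\qquad L(T)=|\{t\le T:Y_t\ne Y_t^*\}|,$$
and $\operatorname{Regret}(T)=M(T)-L(T)$. Thus $M$ counts expected mistakes and $L$ counts corruptions.

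A class is *learnable* if some learner has $M(T)=o(T)$ whenever $\mathbb Y=\mathbb Y^*$. It is *agnostically learnable* if some learner has $\operatorname{Regret}(T)\le o(T)$ on every triple. Asymptotic constants may depend on the triple. Since the data are deterministic, we do not require learners to be measurable in their inputs. We work in ZFC.

**Definition 2.1 (LCLL tree; Hanneke and Wang, 2026).** An *LCL tree* on $(x_1,\dots,x_k)$ is a complete binary tree of depth $k$ whose edges carry labels, with different labels on sibling edges. A leaf reached through labels $y_1,\dots,y_k$ represents the sample $(x_i,y_i)_{i\le k}$.

In an *infinite LCLL tree* for $\mathcal H$, each node at depth $k-1$ carries an LCL tree of depth $k$ and has one child for each of its leaves. Each node $u$ must have a *witness* $h_u\in\mathcal H$ consistent with all samples on the path from the root to $u$.

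The tree is *indifferent* if the witnesses can be chosen so that $h_w=h_u$ on the instances of $v$ whenever $v$ precedes $u$ in breadth-first order and $w$ is a descendant of $u$.

The instances along any branch are distinct, since an instance that is already labeled cannot be split again. Our new notion is the following.

**Definition 2.2 (Extendable tree).** Let $S$ be the set of all instances in an infinite LCLL tree. The tree is *extendable* if the labels along every infinite branch extend to a function $g:S\to\mathcal Y$ all of whose finite restrictions are consistent with $\mathcal H$.

An indifferent tree is extendable: along a branch, the witnesses stabilize at every point of $S$, and their limit serves as $g$.

We call $\mathcal H$ *analytic* if $\mathcal Y$ is a standard Borel space and $\{(h(x_1),\dots,h(x_n)):h\in\mathcal H\}$ is an analytic set for all $x_1,\dots,x_n$. Every class with countably many labels is analytic. So is every class $\{h_\theta\}$ indexed by a Polish space with $\theta\mapsto h_\theta(x)$ Borel for each $x$.

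**Theorem 2.3.** *For every uncountable $\mathcal Y$, there is a class $\mathcal H\subseteq\mathcal Y^{\mathbb N}$ that is learnable with $O(\log T)$ mistakes, but for which every learner has a triple with $\limsup_T\operatorname{Regret}(T)/T=1$.*

Together with the theorem of Hanneke and Wang, this shows that learnability implies agnostic learnability for all classes over $\mathcal Y$ if and only if $\mathcal Y$ is countable.

**Theorem 2.4.** *The following statements hold, with $\mathcal Y$ arbitrary in parts 1 and 2.*

1. *If $\mathcal H$ has an infinite indifferent LCLL tree, it is not learnable, even without corruptions.*
2. *Otherwise, for every $\varphi:\mathbb N\to[1,\infty)$, one deterministic learner satisfies both of the following on every triple:*
$$L(T)=o(T)\ \Longrightarrow\ M(T)=o(T),$$
$$L(T)=O(\varphi(T))\ \Longrightarrow\ M(T)=O(\varphi(T)+\log T).$$
3. *There is an analytic class with real labels and no infinite indifferent LCLL tree such that, for every learner and every $\varepsilon>0$, some triple has*
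$$L(T)\le\varepsilon T\ \text{ for all }T,\qquad \limsup_T M(T)/T\ge1-\varepsilon.$$

Part 1 and the uncorrupted case of part 2 are due to Hanneke and Wang.

**Theorem 2.5.** *An analytic class is agnostically learnable if and only if it has no infinite extendable LCLL tree. If it has none, some learner has regret at most $O(\sqrt T\log T)$ on every triple. If it has one, every learner has a triple with $\limsup_T\operatorname{Regret}(T)/T\ge1/2$.*

Example 3.3 shows that analyticity cannot be dropped.

## 3 Examples

Our examples develop Example 3.1 of Hanneke and Wang (2026) and the remark following it, in which instances off the target's path reveal the target. Labels that identify a concept also appear in Daniely et al. (2015).

Partition all but finitely many positive integers into finite intervals, called *blocks*. A *history* is a function on a finite set of positive integers. A *scheme* is a countable rooted tree of histories with the following properties.

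- The root is the empty history.
- Each vertex $\eta$ owns a block $B(\eta)$ to the right of its domain. Distinct vertices own distinct blocks.
- The children of $\eta$ form a nonempty set of extensions of $\eta$ to $\operatorname{dom}\eta\cup B(\eta)$.

A *thread* $f$ is the union of an infinite branch of the scheme. It is *active* at $t$ if $t\in\operatorname{dom}f$. Thus $f$ is active on $B(\eta)$ exactly when $f$ extends $\eta$, and distinct threads share only finitely many active instances. Write $f^t$ for the restriction of $f$ to instances at most $t$.

**Lemma 3.1.** *Fix a scheme and a symbol $\circ$ that is not a history. Let $g_f(t)=f^t$ when $f$ is active at $t$, and $g_f(t)=\circ$ otherwise. Suppose $k\ge2$ and every leaf of an LCL tree on $(x_1,\dots,x_k)$ is consistent with some $g_f$. Then $x_1<\dots<x_k$ lie in one block, and every label in the tree is a history.*

*Proof.* Of any two sibling edges, at least one carries a history. So, given $i<j$, we have $x_i\in B(\eta)$ and $x_j\in B(\eta')$ for some vertices $\eta,\eta'$.

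Take two sibling edges at level $i$. Below each of them, $x_j$ receives a history on some edge. Hence each of their labels equals $g_f(x_i)$ for some thread $f$ extending $\eta'$. One of these labels is a history $\lambda$, so $\eta$ and $\eta'$ lie on a common thread.

If $\eta\subsetneq\eta'$, both labels equal the restriction of $\eta'$ to instances at most $x_i$, which is impossible. If $\eta'\subsetneq\eta$, or if $\eta=\eta'$ and $x_j\le x_i$, then $\lambda$ determines the label of $x_j$, which is also impossible. Thus $\eta=\eta'$ and $x_i<x_j$.

It follows that both labels at level 1 are histories. Any thread consistent with either of them is active on the whole block. ∎

For $m\ge2$, let $\mathcal S_m$ be the following scheme. Its blocks are $(m^{j+1},m^{j+2}]$ for $j\ge0$, assigned to the vertices in breadth-first order. The children of a vertex are all its extensions with values in $[m]$. The threads form a Cantor space $F_m$.

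The label spaces in the next three examples are uncountable standard Borel spaces, so they can be identified with $\mathbb R$.

**Example 3.2 (Finitely many mistakes, but linear regret).** For $f\in F_4$, let $h_f(t)=f^t$ if $f$ is active at $t$, and $h_f(t)=f$ otherwise. For $E\subseteq F_4$, put $\mathcal H_E=\{h_f:f\in E\}$. Suppose $E$ meets every nonempty perfect subset of $F_4$. The choice $E=F_4$ gives an analytic class.

This class is learnable with finitely many mistakes. If $\mathbb X$ has finitely many distinct instances, memorize their labels. Otherwise, at most one thread $f^*\in F_4$ is active at every $X_t$. Predict with $h_{f^*}$ if it exists, and arbitrarily if not. Once a thread $f$ appears as a label, switch to $h_f$, which makes no further mistakes. If no thread ever appears, the labels are compatible histories of unbounded length. Their union is then $f^*$, and no mistake is made.

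For the regret, fix a learner and let $X_t=t$. Given a thread $f$, show $f^t$ on active rounds and a fixed label on all others. Consider the threads for which $p_t(f^t)\le1/2$ on every active round. At each such round, at least three of the four values of $f(t)$ qualify. These threads therefore form a nonempty perfect set, which contains some $f\in E$. Take $Y_t^*=h_f(t)$. At the right endpoint $T$ of each active block, $M(T)\ge3T/8$ and $L(T)\le T/4$. So the regret is at least $T/8$ infinitely often.

**Example 3.3 (No extendable tree, but not agnostically learnable).** In Example 3.2, let $E$ be a Bernstein set: both $E$ and its complement meet every nonempty perfect set (Kechris, 1995).

Suppose $\mathcal H_E$ has an infinite extendable LCLL tree. No edge carries a thread, since that would determine the concept and prevent further splitting. So the labels along a branch $b$ are histories whose union is a thread $f_b$. The map $b\mapsto f_b$ is continuous and injective, so its image is a nonempty perfect set.

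Fix $b$ and its extension $g$. Any other branch contains an instance $x$ at which $f_b$ is inactive. For each $n>x$, some $f\in E$ agrees with $f_b$ up to $n$ and satisfies $h_f(x)=g(x)$. This $f$ is inactive at $x$, so $g(x)=f$. Since $n$ is arbitrary, $f_b=g(x)\in E$. Hence $E$ contains a nonempty perfect set, a contradiction.

**Example 3.4 (Small noise causes almost total error).** The instances are pairs $(m,t)$ with $m\ge2$. Divide the block $(m^{j+1},m^{j+2}]$ of $\mathcal S_m$ into $m^2-m$ consecutive *parts* of length $m^j$. Let $q(t)\in[m^2-m]$ be the index of the part containing $t$.

For $f\in F_m$, call the label $(m,f)$ an *alarm*. The class consists of the concepts $h_{m,f}$ defined as follows.

- If $f$ is active at $t$, the label of $(m,t)$ is $f^t$.
- If $t\in B(\eta)$ and $f$ does not extend $\eta$, let $s$ be the first instance at which $f$ and $\eta$ differ. The label of $(m,t)$ is the alarm if $q(t)=q(s)$, and $0$ otherwise.
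- If $t\le m$, the label of $(m,t)$ is $0$.
- If $m'\ne m$, the label of $(m',t)$ is the alarm.

This class is analytic. We show that it proves Theorem 2.4(3).

*There is no infinite indifferent LCLL tree.* Suppose there is one. Then
$$h_u(x)\text{ is not an alarm whenever }x\text{ belongs to a node preceding }u.\tag{1}$$
Otherwise indifference would give all children of $u$ the same witness. By (1), no edge carries an alarm and all instances have the same first coordinate $m$, which we now omit. Lemma 3.1 applies with $\circ=0$.

Consider a node $v$ with more than $m^2$ instances. Two consecutive ones, $x_i<x_{i+1}$, lie in the same part. Put $x(v)=x_{i+1}$ and choose two sibling edges at level $i+1$. Their labels $\lambda_v^+,\lambda_v^-$ agree up to $x_i$, so they first differ at an instance in part $q(x(v))$. Choose children $v^+,v^-$ of $v$ below these two edges.

Follow a path $v_0,v_0^+,v_0^{++},\dots$ of such nodes. The instances $x(\cdot)$ along it are distinct. So it contains a node $v$ and a later node $u$ such that $q(x(u))=q(x(v))$ and $x(u)$ lies in a later block than $x(v)$.

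Let $\eta$ own the block of $x(u)$. The thread of $h_{u^+}$ extends both $\eta$ and $\lambda_v^+$, so $\eta$ extends $\lambda_v^+$. Now take a descendant $w$ of $v^-$ that comes after $u$. The thread of $h_w$ extends $\lambda_v^-$, so it first differs from $\eta$ in part $q(x(u))$. Therefore $h_w(x(u))$ is an alarm, contradicting (1).

*The lower bound.* Take $m\ge\max(2,2/\varepsilon)$ and $X_t=(m,t)$. Build $f\in F_m$ round by round. Whether $t$ is active depends only on earlier choices. On an active round, choose $f(t)$ with $p_t(f^t)\le1/m$ and show $f^t$. On an inactive round, show $0$.

Let $Y_t^*=h_{m,f}(X_t)$. At most one part of each block is corrupted. Hence $L(T)=0$ for $T\le m$, and for $T\in(m^{j+1},m^{j+2}]$,
$$L(T)\le\sum_{i=0}^jm^i\le2m^j\le\varepsilon T.$$
At the right endpoint $T$ of each active block, $M(T)\ge(1-1/m)^2T\ge(1-\varepsilon)T$. ∎

These examples use continuum many labels. Theorem 2.3 requires a construction with only $\aleph_1$ labels, which may be too few to name every thread. We let the revealing label name a decoding rule instead.

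**Example 3.5 ($\aleph_1$ labels suffice).** Use the blocks $B_j=[j!,(j+1)!)$ for $j\ge1$. We first define a tree $\mathcal U$ of histories with values in $\omega_1$, together with infinite sets $A(\eta)\subseteq\mathbb N$.

Start with $A(\varnothing)=\mathbb N$. The children of $\eta$ are all its extensions to one more block $B_j$ with $j\in A(\eta)$. Assign to these $\aleph_1$ children infinite subsets of $A(\eta)$ with pairwise finite intersections. This is possible because a countably infinite set has continuum many such subsets. From each child's set, delete the indices up to that of its last block. The sets decrease along branches, so incomparable vertices have sets with finite intersection.

For each infinite $\alpha<\omega_1$, fix an injection $c_\alpha$ from the finite sequences in $\alpha$ into $\omega$. Only countably many vertices of $\mathcal U$ have all their values in $\alpha$. Choose distinct indices $j_\alpha(\eta)\in A(\eta)$ for them.

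Define a scheme $\mathcal T_\alpha\subseteq\mathcal U$ from the root. A vertex $\eta$ owns $B=B_{j_\alpha(\eta)}$. Its children are the extensions whose values on $B$ read
$$(c_\alpha(\beta),\beta_1,\dots,\beta_{|B|-1}),\qquad \beta\in\alpha^{|B|-1}.$$
For a thread $f$ of $\mathcal T_\alpha$, let $h_{\alpha,f}(t)=f^t$ on active instances and $h_{\alpha,f}(t)=\alpha$ elsewhere. The class consists of all $h_{\alpha,f}$. Its label space, the disjoint union of $\omega_1$ and the histories, has size $\aleph_1$.

*There is no infinite indifferent LCLL tree.* Suppose there is one, with instance set $S$.

First suppose some $h_u$ assigns an ordinal $\alpha$ to an instance of a node preceding $u$. Then all witnesses below $u$ use this $\alpha$. Apply Lemma 3.1, with $\circ=\alpha$, to a child of $u$. Its instances lie in one block, and its first label contains that block's code. The code determines all values on the block, so the second instance cannot be split. This is a contradiction.

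Hence each $h_u$ is active at all instances of the nodes preceding $u$. Let the root's instance lie in $B_j$, and choose $x'\in S$ in a later block. Choose $u$ and $u'$, one below each child of the root, both after a node containing $x'$.

By indifference at $x'$, the threads of all witnesses below $u$ have the same restriction $\eta$ to $B_1\cup\dots\cup B_j$. Define $\eta'$ from $u'$ in the same way. These are distinct vertices of $\mathcal U$ with the same last block, so $A(\eta)\cap A(\eta')$ is finite. However, every $x\in S\cap B_i$ with $i>j$ is active for all sufficiently late descendants of both $u$ and $u'$. This gives $i\in A(\eta)\cap A(\eta')$. So $S$ is finite, a contradiction.

*The lower bound.* Fix a learner and let $X_t=t$. The *height* of an ordinal label is the ordinal itself. The height of a history is the supremum of its values. Call an infinite $\gamma<\omega_1$ *closed* if, after any finite sequence of labels of height below $\gamma$, every label that the learner predicts with positive probability has height below $\gamma$.

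For each $\gamma<\omega_1$ there are countably many such sequences, and each prediction has countably many atoms. So the heights of all these atoms lie below some countable ordinal. Iterating this step $\omega$ times and taking the supremum shows that closed ordinals are unbounded in $\omega_1$.

Choose closed ordinals $\gamma_1<\gamma_2<\cdots$ and let $\alpha=\sup_n\gamma_n$. We build a thread $f$ of $\mathcal T_\alpha$, showing $f^t$ on active rounds and $0$ elsewhere. On reaching an active block of size $k+1$, choose $n$ so that all previous labels have height below $\gamma_n$, and use
$$\beta=(\gamma_n,\dots,\gamma_{n+k-1}).$$
On the round with value $\gamma_{n+i}$, all previous labels have height below $\gamma_{n+i}$, while the current label has height exactly $\gamma_{n+i}$. The learner therefore errs with probability one.

Let $Y_t^*=h_{\alpha,f}(t)$. At the end $T=(j+1)!-1$ of an active block $B_j$, we have $M(T)\ge T-j!$ and $L(T)\le j!$. Hence $\limsup_T\operatorname{Regret}(T)/T=1$.

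*Proof of Theorem 2.3.* Embed the labels of Example 3.5 in $\mathcal Y$. Predictions outside the image are always wrong and can be ignored in the argument above. The mistake bound follows from Theorem 2.4(2) with $\varphi=1$. ∎

## 4 Nearly Realizable Setting

### 4.1 No Sublinear Bound

The following argument adapts the lower bound of Hanneke and Wang so that it covers both kinds of tree.

**Lemma 4.1.** *If $\mathcal H$ has an infinite extendable LCLL tree, every learner has a triple with $\limsup_T\operatorname{Regret}(T)/T\ge1/2$. If the tree is indifferent, we can take $\mathbb Y=\mathbb Y^*$.*

*Proof.* Start with a queue containing the root. At step $j$, remove its first node and choose a descendant $u_j$ of that node. Take $u_j$ deeper than $u_1,\dots,u_{j-1}$, with at least $j$ times as many instances as they have together. Append the children of $u_j$ to the queue. Let $\mathbb X$ list the instances of $u_1,u_2,\dots$ in order.

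We *visit* some of these nodes, beginning with $u_1$. In a visited node, walk down its LCL tree, always showing an edge label of probability at most $1/2$. This leads to a child, whose chosen descendant is the next visited node. Label each instance $x$ of an unvisited node by $h_u(x)$, where $u$ is the next visited node.

At the last round $T$ of a visited node $u_j$, we have $M(T)\ge\frac{j}{2(j+1)}T$. The visited nodes lie on one branch. Let $g$ extend that branch and set $Y_t^*=g(X_t)$. Then $L(T)\le T/(j+1)$, which proves the first claim.

If the witnesses are indifferent, the witness of each visited node agrees with all labels shown before that node. So $\mathbb Y$ is itself realizable. ∎

### 4.2 Learning from the Uncorrupted Rounds

Fix $\mathbb X$ from now on. A *string* has entries in $\mathcal Y\cup\{\star\}$, where $\star$ is a new symbol. The *clean sequence* $z$ of a triple has $z_t=Y_t$ if $Y_t=Y_t^*$, and $z_t=\star$ otherwise. Write $z|n$ for its first $n$ entries.

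**Definition 4.2.** A set $V$ of strings of length $T$ *shatters* $\{t_1<\dots<t_k\}$ if its restrictions to these coordinates include all leaves of a depth-$k$ LCL tree with labels in $\mathcal Y$. It shatters $\varnothing$ if it is nonempty. Its *cost* is
$$\operatorname{cost}(V)=\min\bigl(|D|+k\log_2(T+1)\bigr),$$
where the minimum is over $D\subseteq[T]$ and $k\ge1$ such that $V$ shatters no $k$-subset of $[T]\setminus D$.

Subsets of shattered sets are shattered: to delete a level, follow one edge at each of its vertices.

The next lemma lets the learner use a family that depends on a finite prefix of $z$, even though there may be uncountably many such prefixes.

**Lemma 4.3.** *Let $I$ be countable. For each $i\in I$, finite string $\sigma$ and $T>|\sigma|$, let $V(i,\sigma,T)$ be a set of strings of length $T$. There are two learners and constants $C_{i,n}$ with the following property. Whenever $T>n$ and $z|T\in V=V(i,z|n,T)$, the first learner, which is deterministic, has*
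$$M(T)\le5\bigl(L(T)+\operatorname{cost}(V)+\log_2(T+1)\bigr)+C_{i,n},$$
*and the second has*
$$\operatorname{Regret}(T)\le C_{i,n}\sqrt{T\operatorname{cost}(V)\log(T+1)}.$$

The proof is in Appendix B.

We obtain the families from games. A *game* consists of a set of positions and, for each position, a collection of *moves*. Each move is a nonempty set of positions. Player $P_A$ chooses a move, and player $P_B$ chooses the next position from it. A *trap* is a nonempty set $K$ of positions, each of which has a move contained in $K$.

**Lemma 4.4.** *If a game has no trap, its positions can be given ordinal ranks so that every move from a position $\rho$ contains a position of smaller rank than $\rho$.*

This is the positional form of Gale–Stewart determinacy. We recall the proof in Appendix A.

### 4.3 Mistake Bound under Corruptions

Call a finite string $\sigma$ *consistent* if some $h\in\mathcal H$ has $h(X_t)=\sigma_t$ whenever $\sigma_t\ne\star$. Let $L_\sigma(t)$ count the stars among the first $t$ entries of a string $\sigma$.

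For each $c\in\mathbb N$ we define two games, with parameters
$$\text{type I: } a_k(t)=c\varphi(t),\ b_k(t)=k\varphi(t);\qquad \text{type II: } a_k(t)=t/k,\ b_k(t)=t/c.$$
A position is a pair $(\sigma,k)$ with $\sigma$ consistent and $k\ge1$. A move from it is a set $F\times\{k+1\}$, where $F$ consists of consistent extensions of $\sigma$ of a common length $T>|\sigma|$ and satisfies two conditions.

- Every $\tau\in F$ has $L_\tau(t)\le a_k(t)$ for $|\sigma|<t\le T$.
- For every $D\subseteq[T]$ with $|D|\le b_k(T)$, the set $F$ shatters a $k$-subset of $[T]\setminus D$.

The second condition lets one branch split while avoiding all rounds that are corrupted on the other branches.

**Lemma 4.5.** *If one of these games has a trap, then $\mathcal H$ has an infinite indifferent LCLL tree.*

*Proof.* Let $K$ be a trap. From any position in $K$, there is an infinite play inside $K$. Its strings increase to an infinite string $z'$. In type I, $L_{z'}(T)\le c\varphi(T)$ for all large $T$. In type II, $L_{z'}(T)=o(T)$. Consequently, for any finitely many such limits $z^1,\dots,z^r$,
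$$\sum_{i=1}^rL_{z^i}(T)\le b_k(T)\quad\text{for all sufficiently large }k\text{ and }T.\tag{2}$$

We build the tree in breadth-first order. A node is *pending* if it has been created but has not received its LCL tree. A round is *used* once it has been selected for an LCL tree. Each pending node holds a position in $K$. We maintain that its string agrees with the labels on its path and has a non-star entry at every used round. Initially the root holds any position in $K$.

Let $u$ be the first pending node, and let its depth be $d-1$. Fix an infinite play in $K$ from the position of every other pending node, with limits $z^1,\dots,z^r$. Advance the position of $u$ inside $K$ to a position $(\sigma_u,k)$ such that $k\ge d$ and the inequality in (2) holds for every $T>|\sigma_u|$. Choose $h_u\in\mathcal H$ consistent with $\sigma_u$.

Take a move $F\times\{k+1\}\subseteq K$ from this position, with strings of length $T$. Let $D$ be the set of rounds up to $T$ at which some $z^i$ has a star. By (2), $F$ shatters a set $\{t_1<\dots<t_d\}$ disjoint from $D$. Give $u$ the corresponding LCL tree on $(X_{t_1},\dots,X_{t_d})$. Give each child a position $(\tau,k+1)$, where $\tau\in F$ realizes its leaf. Advance the other pending nodes along their fixed plays until their strings have length at least $T$. This preserves the invariant.

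Each $h_u$ is a witness for $u$. If $v$ precedes $u$, then $\sigma_u$ has labels at all rounds used by $v$. For every descendant $w$ of $u$, the string $\sigma_w$ extends $\sigma_u$. Thus $h_w=h_u$ on the instances of $v$, and the tree is indifferent. ∎

*Proof of Theorem 2.4.* Parts 1 and 3 follow from Lemma 4.1 and Example 3.4.

For part 2, Lemmas 4.4 and 4.5 give ranks in all the games. Let an index $i$ specify a game and an integer $k$. For consistent $\sigma$, let $V(i,\sigma,T)$ contain the consistent extensions $\tau$ of length $T$ such that
$$L_\tau(t)\le a_k(t)\ \text{ for }|\sigma|<t\le T,\qquad \operatorname{rank}(\tau,k+1)\ge\operatorname{rank}(\sigma,k).$$
For other $\sigma$, let it be empty. By the rank condition, this set cannot form a move, so it violates the shattering condition. Hence
$$\operatorname{cost}(V(i,\sigma,T))\le b_k(T)+k\log_2(T+1).$$
We use the first learner of Lemma 4.3 for these families.

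Consider a triple with clean sequence $z$. If $L=O(\varphi)$, consider a type I game with $L\le c\varphi$. If $L=o(T)$, consider any type II game. Call $(z|n,k)$ *true* if $L(t)\le a_k(t)$ for all $t>n$. In either case, for each $k$, this position is true for all large $n$.

Choose a true position $(z|n,k)$ of least rank. For large $T$, the position $(z|T,k+1)$ is also true, so $z|T\in V(i,z|n,T)$. Therefore
$$M(T)\le5L(T)+5b_k(T)+O(\log T).$$
In type I, this is $O(\varphi(T)+\log T)$. In type II, it gives $\limsup_TM(T)/T\le5/c$. This holds for every $c$, so $M(T)=o(T)$. ∎

## 5 Agnostic Setting

With linearly many corruptions, inequality (2) is no longer available. We instead need every infinite play to come from a single realizable sequence. Consistency of the finite strings does not ensure this, because they may require different labels at the same starred round. We therefore make $P_A$ reveal a certificate, one integer per move. This is the *unfolding* method of descriptive set theory.

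We use the following standard facts (Kechris, 1995). Analytic sets include the Borel sets and are closed under countable intersections, Borel preimages and projections. Every nonempty analytic subset of a Polish space is a continuous image of $\mathbb N^{\mathbb N}$.

Let $\mathcal H$ be analytic, and give $\mathcal Y\cup\{\star\}$ a compatible Polish topology. The realizable label sequences for $\mathbb X$ form a countable intersection of analytic sets. Let $Z$ be the set of strings obtained from them by replacing arbitrary entries with stars. It is a projection of an analytic set, so there is a continuous surjection
$$\Phi:\mathbb N^{\mathbb N}\to Z.$$

The *agnostic game* is defined as follows.

- A position is a pair $(\sigma,w)$, where $\sigma$ is a finite string and $w$ is a finite sequence of positive integers, such that $\Phi(\theta)$ extends $\sigma$ for some $\theta$ extending $w$.
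- A move from $(\sigma,w)$ is a set of positions $F\times\{wr\}$, where $wr$ is $w$ followed by one integer $r$. The strings in $F$ must extend $\sigma$ and have a common length $T>|\sigma|$, and $F$ must shatter a set of size $|w|+1$.

**Lemma 5.1.** *If the agnostic game has a trap, then $\mathcal H$ has an infinite extendable LCLL tree.*

*Proof.* Give the root any position in the trap. Suppose a node at depth $d-1$ holds $(\sigma,w)$ with $|w|\ge d-1$. Choose a move from it inside the trap, and a set of $d$ rounds shattered by that move. Give the node the corresponding LCL tree. Give each child a position from the move that realizes its leaf. Every string is a prefix of an element of $Z$, so witnesses exist.

Along a branch, the positions $(\sigma_j,w_j)$ increase to an infinite string $z$ and a sequence $\theta\in\mathbb N^{\mathbb N}$. Choose $\theta_j$ extending $w_j$ with $\Phi(\theta_j)$ extending $\sigma_j$. Then $\theta_j\to\theta$ and $\Phi(\theta_j)\to z$. By continuity, $z=\Phi(\theta)\in Z$.

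So some realizable $\mathbb Y^*$ agrees with all non-star entries of $z$. Realizability makes $g(X_t)=Y_t^*$ well defined, and this function extends the branch as required. ∎

*Proof of Theorem 2.5.* The lower bound is Lemma 4.1. Suppose there is no infinite extendable LCLL tree. By Lemmas 5.1 and 4.4, the agnostic game has ranks.

The indices $i=(w,r)$ form a countable set. If $(\sigma,w)$ is a position, let $V(i,\sigma,T)$ contain the extensions $\tau$ of length $T$ for which $(\tau,wr)$ is a position of rank at least that of $(\sigma,w)$. Otherwise let it be empty. This set cannot form a move, so it shatters no set of size $|w|+1$. Its cost is at most $(|w|+1)\log_2(T+1)$. We use the second learner of Lemma 4.3.

The clean sequence of any triple equals $\Phi(\theta)$ for some $\theta$. Among the positions $(z|n,\theta|j)$, choose one of least rank, and put $i=(\theta|j,\theta_{j+1})$. By minimality, $z|T\in V(i,z|n,T)$ for every $T>n$. Lemma 4.3 now bounds the regret by $O(\sqrt T\log T)$. ∎

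## 6 Conclusion and Future Directions

Countability of the label space is exactly the condition under which realizable and agnostic universal transductive learning coincide. Without it, indifferent LCLL trees characterize tolerance of sublinear corruption, while extendable LCLL trees characterize agnostic learnability of analytic classes. Two questions remain.

- Can the collapse in Theorem 2.4(3) occur for a class that is learnable with finitely many mistakes?
- Can that collapse be obtained with $\aleph_1$ labels in ZFC?

## References

- N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
- S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.
- P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 1999.
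- S. Ben-David, E. Kushilevitz and Y. Mansour. Online learning versus offline learning. *Machine Learning*, 1997.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. STOC, 2021.
- O. Bousquet, S. Hanneke, S. Moran, J. Shafer and I. Tolstikhin. Fine-grained distribution-dependent learning curves. COLT, 2023.
- A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.
- D. Gale and F. M. Stewart. Infinite games with perfect information. *Contributions to the Theory of Games II*, 1953.
- S. Hanneke, S. Moran, V. Raman, U. Subedi and A. Tewari. Multiclass online learning and uniform convergence. COLT, 2023.
- S. Hanneke, S. Moran and J. Shafer. A trichotomy for transductive online learning. NeurIPS, 2023.
- S. Hanneke, V. Raman, A. Shaeiri and U. Subedi. Multiclass transductive online learning. arXiv:2411.01634, 2024.
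- S. Hanneke and H. Wang. Universal multiclass transductive online learning. ICML, 2026. arXiv:2605.30479.
- D. Kalociński and T. Steifer. Computable universal online learning. arXiv:2510.18352, 2025.
- A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.
- N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
- A. F. Pour, F. Mansouri and S. Ben-David. Learning with multiple correct answers: Regret bounds under different feedback models. arXiv:2602.09402, 2026.

## Appendix A. Gale–Stewart Games

Lemma 4.4 is a form of the theorem of Gale and Stewart (1953). The use of ordinal ranks in universal learning follows Bousquet et al. (2021).

*Proof of Lemma 4.4.* Let $R_0$ be the set of all positions. Let $R_{\xi+1}$ consist of the positions in $R_\xi$ that have a move contained in $R_\xi$, and take intersections at limit ordinals. This decreasing sequence stabilizes. A nonempty stable set would be a trap, so the stable set is empty.

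Define $\operatorname{rank}\rho$ to be the ordinal $\xi$ with $\rho\in R_\xi\setminus R_{\xi+1}$. Every move from $\rho$ contains a position outside $R_\xi$, and that position has smaller rank. ∎

## Appendix B. Proof of Lemma 4.3

**A predictor for one family.** We use the method of halving the number of shattered sets (Alon et al., 2021; Hanneke et al., 2024).

Fix $V$, and let $D,k$ attain its cost. For $W\subseteq V$, let $s_t(W)$ count the subsets of $\{t,\dots,T\}\setminus D$ shattered by $W$. At round $t$, put $W_y=\{\tau\in W:\tau_t=y\}$. For $t\notin D$ and distinct labels $y,y'$,
$$s_{t+1}(W_y)+s_{t+1}(W_{y'})\le s_t(W).$$
Indeed, a set shattered by either family is shattered by $W$. If it is shattered by both, its union with $\{t\}$ is also shattered by $W$.

The predictor starts with $W=V$. For $t\notin D$, it predicts the unique label with $s_{t+1}(W_y)>s_t(W)/2$, if there is one. In all other cases it predicts a fixed label. An *update* with $y$ replaces $W$ by $W_y$.

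Suppose $z|T\in V$, and updates occur only with the label $z_t$, on rounds where $z_t\ne\star$ and the prediction is wrong. Then $z|T$ stays in $W$, so $s_t(W)\ge1$. This count never increases, and each update outside $D$ at least halves it. Initially it is at most $\sum_{j<k}\binom Tj\le(T+1)^k$. Hence there are at most $\operatorname{cost}(V)$ updates.

**Countably many agents.** A *seed* is a tuple $(i,n,G)$ with $i\in I$, $n\ge0$ and $G\subseteq[n]$. Give the seeds positive weights $\pi_{i,n,G}$ of total at most one.

An *agent* consists of a seed and a horizon $T>n$. It forms $\sigma$ from $Y_1,\dots,Y_n$ by starring the entries outside $G$. During rounds $n<t\le T$, it runs the predictor for $V(i,\sigma,T)$. On other rounds it predicts a fixed label and ignores updates. Its weight is $\pi_{i,n,G}/(T(T+1))$.

Given $i,n,T$ as in the lemma, the *correct agent* is the one with $G=\{t\le n:z_t\ne\star\}$. It reconstructs $\sigma=z|n$. There are finitely many choices of $G$, so $\log(1/\pi_{i,n,G})$ is bounded in terms of $i$ and $n$.

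**The deterministic learner.** We use weight splitting, as in Auer and Long (1999). Keep a pool that initially contains all agents, and predict a label of largest total weight. After a mistake, replace each incorrect member by two copies, each with a quarter of its weight. Update one copy with $Y_t$ and leave the other unchanged.

On a mistake, the incorrect members hold at least half the weight, so the total is multiplied by at most $3/4$. Follow the correct agent, choosing the updated copy exactly when $z_t\ne\star$. By round $T$, this line of copies has split at most $n+L(T)+\operatorname{cost}(V)$ times. Therefore
$$(3/4)^{M(T)}\ge\frac{\pi_{i,n,G}}{T(T+1)}\,4^{-n-L(T)-\operatorname{cost}(V)}.$$
Taking logarithms and using $2/\log_2(4/3)<5$ proves the first bound.

**The randomized learner.** We use the following consequence of the Squint guarantee (Koolen and van Erven, 2015). Suppose countably many experts have losses in $[0,1]$ and positive weights of total at most one. Then one learner has expected regret at most $C\sqrt{T\log((T+1)/\mu)}$ against each expert of weight $\mu$, for all $T$. Here $C$ is an absolute constant.

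Following Hanneke, Moran, Raman, Subedi and Tewari (2023), we index experts by their update rounds. For each agent with horizon $T$ and each $J\subseteq[T]$, create an expert that updates with the observed label exactly on $J$. Its weight is the agent's weight times $T^{-|J|}/3$. The total weight is at most one, since $\sum_JT^{-|J|}=(1+1/T)^T<3$.

For the correct agent, choose $J$ recursively as the uncorrupted rounds in $(n,T]$ on which it errs. Then
$$|J|\le\min\{T,\operatorname{cost}(V)\}\le\sqrt{T\operatorname{cost}(V)}.$$
This expert makes at most $n+L(T)+|J|$ mistakes by round $T$. Consequently,
$$\operatorname{Regret}(T)\le n+|J|+C\sqrt{T\Bigl((|J|+3)\log(T+1)+\log(3/\pi_{i,n,G})\Bigr)}.$$
Since $\operatorname{cost}(V)\ge1$, this proves the second bound. ∎
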